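# Discontinuous $p$-Harmonic Maps for Measurable Metrics in High Dimensions, for Every $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $p>2$. In every sufficiently high dimension $n$ we construct a measurable Riemannian metric on $\mathbb R^n$, uniformly equivalent to the Euclidean one, and a bounded $p$-harmonic map $u:\mathbb R^n\to\mathbb R^4$ which is discontinuous at the origin. Hence $p=2$ is the only exponent $p\ge2$ for which the De Giorgi–Nash theorem, or the Liouville theorem, holds in all dimensions for the $p$-Laplace system with measurable coefficients. The same map minimizes the Korevaar–Schoen $p$-energy of another such metric. It is also the limit of a resolvent flow for the Cheeger type $p$-energy on a space bi-Lipschitz equivalent to $\mathbb R^n$.

**Keywords:** $p$-harmonic map; $p$-Laplace system; measurable coefficients; De Giorgi–Nash theorem; Liouville theorem; CAT(0)-space; snowflake map; resolvent

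**MSC:** Primary 35J92; Secondary 35B65, 58E20

## 1 Introduction

A $p$-harmonic map is a local minimizer of a $p$-energy. If the target is a complete CAT(0)-space, the energy is convex and minimizers exist on very rough domains. Kuwae [13] obtained them for all $p\ge2$ on metric measure spaces, as large time limits of resolvents. The next question is whether they are continuous.

Volume doubling and a Poincaré inequality on the domain are known to suffice in two cases. One is that of real valued functions and arbitrary $p$ (Kinnunen–Shanmugalingam [11]). The other is that of quadratic energies and CAT(0) targets (Jost [10], Lin [14]; see also Guo [7]). Both descend from the theorem of De Giorgi [3] and Nash [18].

The simplest case beyond these is that of a flat target and the energy
$$\int |du|_g^p\,d\mathrm{vol}_g,\qquad |du|_g^2=g^{ij}\,\partial_iu\cdot\partial_ju. \tag{1.1}$$
Here $g$ is a measurable Riemannian metric on $\mathbb R^n$ with $C^{-1}I\le g\le CI$. We call such a metric *uniformly elliptic*. The local minimizers are the weak solutions of
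$$\partial_i\big(\sqrt{\det g}\;|du|_g^{p-2}g^{ij}\partial_ju\big)=0. \tag{1.2}$$
For $p=2$ this system decouples, and solutions are Hölder continuous. For the Euclidean metric and $p\ge2$ they are $C^{1,\alpha}$ by Uhlenbeck [21]. Bulíček–Frehse [2] proved Hölder estimates for wider classes of systems by inner variations, which require regularity in $x$. The vectorial De Giorgi iteration of Behn–Diening–Nowak–Scharle [1] gives local boundedness. De Giorgi's counterexample for linear systems [4] couples the components through the coefficients, whereas in (1.2) all components solve one and the same scalar equation. We know of no published result that decides whether solutions of (1.2) must be continuous.

We prove that continuity fails for every $p>2$, however close to $2$. If $n\ge n_0(p)$, there are a uniformly elliptic metric and a bounded entire solution $u:\mathbb R^n\to\mathbb R^4$ of (1.2) which is discontinuous at $0$ (Theorem 5.1). We deduce the same for the energies of Korevaar–Schoen and of Cheeger type (Corollaries 5.2 and 5.3). In the same dimensions, there is no a priori modulus of continuity even for a scalar coefficient (Corollary 5.4).

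The idea is to view (1.2) as a linear equation with conductivity $|du|^{p-2}$. Our solution is close to $(e^{i\Phi^1},e^{i\Phi^2})$ near a cone $\Sigma$. The phases wind around $\Sigma$ at all scales, although their gradients vanish on it. This is Whitney's phenomenon [22], and we realize it by snowflake maps in the manner of Wu [23] and Romney–Vellis [20]. To keep $|u|$ from decaying towards the origin, we surround $\Sigma$ by long, almost insulated conductors, which we call *traps*. Their conductivity comes from oscillations of the phases. These enter a trap through a narrow neck and die out at its walls by the frequency switching of Pliś [19] and Miller [16] (see also Filonov [5]).

Section 2 contains the snowflake maps. In Section 3 we define the traps and construct a barrier. In Section 4 we build the phases and solve the linear equation. The main results are proved in Section 5. We write $f\lesssim f'$ for $f\le Cf'$, and $f\approx f'$ if both $f\lesssim f'$ and $f'\lesssim f$.

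## 2 Snowflake maps

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We need a periodic and truncated version of the block construction in [20, 23].

**Lemma 2.1** (Truncated snowflakes)**.** *Let $\alpha<k$ be positive integers with $k\ge3$. There are bi-Lipschitz homeomorphisms $F_\lambda$, $\lambda>0$, of $\mathbb T\times\mathbb R^k$ such that $F_\lambda=\mathrm{id}$ for $\lambda\ge1$, $\sup\operatorname{dist}(F_\lambda,F_{\lambda'})\lesssim|\lambda-\lambda'|$, and, uniformly in $\lambda$,*
$$F_\lambda^*(d\varphi^2+|dz|^2)\approx\min\{1,|z|+\lambda\}^{-2\alpha}d\varphi^2+|dz|^2 .$$

*Proof.* Rescale the circle to length one. In the unit cube of $\mathbb R^{k+1}$ fix two smooth arcs. The first is the segment between the centres of two opposite faces. The second is a quarter turn between the centres of two adjacent faces, which near its ends is straight, of unit speed and normal to the faces. For small $\rho$, normal frames give embeddings $E_1,E_2$ of $Z=[0,1]\times\bar B_\rho$ onto tubes about these arcs. We call them blocks.

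Divide the cube into cubes of side $1/q$, with $q$ odd and large. Each block contains a chain of $q$ successively adjacent small cubes joining the centres of its ends (a staircase in the second case). Near the first end, each pair of adjacent layers normal to the arc has room for a detour. It goes out along a snake of any length up to $cq^k$ in one layer and returns in the other. There are $cq$ such pairs, so we can add any even number of cubes up to $c^2q^{k+1}$. Thus both chains can be made to consist of exactly $q^{\alpha+1}$ distinct cubes.

Put a block scaled by $1/q$ into each cube of the chain, with matching ends. This gives an embedding $E_i'$ of $Z'=[0,1]\times\bar B_{\rho/q}$ into $E_i(Z)$. Since $k+1\ge4$, its core is isotopic to that of $E_i$ relative to the ends. By isotopy extension and uniqueness of tubular neighbourhoods [9, Chapters 4 and 8], there is a smooth isotopy $(h_i^r)_{0\le r\le1}$ of $Z$, fixing $\partial Z$, with
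$$h_i^0=\mathrm{id},\qquad E_i\circ h_i^1=E_i'\circ O_i\ \text{ on }Z'.$$
Here $O_i$ is a *twist*, that is, a map $(\varphi,z)\mapsto(\varphi,O_i(\varphi)z)$ with $O_i(\varphi)$ orthogonal.

We define $F^{(r)}$, $r\ge0$, starting from $F^{(0)}=\mathrm{id}$. Cut $\{|z|\le\rho q^{-j}\}$ into $q^{j(\alpha+1)}$ equal pieces and identify each affinely with $Z$. Suppose that on each piece $F^{(j)}=S\circ E_i\circ O$, where $S$ is a similarity of ratio $q^{-j}$ and $O$ is a twist. For $0\le r\le1$, put $F^{(j+r)}=S\circ E_i\circ h_i^r\circ O$ on this piece, and make no change outside the pieces.

Then $F^{(j+1)}$ has the same form on the pieces of the next generation. The twists have uniformly bounded derivatives, because each step adds a bounded amount and then divides by $q^{\alpha+1}$. Hence, on $\{|z|\le\rho q^{-j}\}$, the map $F^{(j+r)}$ pulls the flat metric back to one comparable with $q^{2j\alpha}d\varphi^2+|dz|^2$, and $|\partial_rF^{(j+r)}|\lesssim q^{-j}$. Take $F_\lambda=F^{(r)}$ for $\lambda=q^{-r}$. □

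Write $X=(t,z,y)\in\mathbb R\times\mathbb R^{2k}\times\mathbb R^l=\mathbb R^d$ with $z=(z_1,z_2)$, and set $\lambda(X)=|z|+\min\{|X|,|X|^{5/4}\}$.

**Corollary 2.2.** *There is a locally bi-Lipschitz homeomorphism $\Xi$ from $\mathbb T^2\times(\mathbb R^d\setminus\{0\})$ onto the complement of a compact null set in $\mathbb T^2\times\mathbb R^d$. It is the identity for large $|X|$, and*
$$\Xi^*(|d\varphi|^2+|dX|^2)\approx\min\{1,\lambda(X)\}^{-2\alpha}|d\varphi|^2+|dX|^2 .$$
*The function $\lambda\circ\Xi^{-1}$, extended by zero, is Lipschitz, and $\{\lambda\circ\Xi^{-1}<r\}$ has measure $O(r^2)$ as $r\to0$.*

*Proof.* For small $c>0$, let $\Xi$ apply $F_{c\lambda(X)}$ to both $(\varphi_1,z_1)$ and $(\varphi_2,z_2)$. The variation of the parameter changes the differential by $O(c)|dX|$, so the pull-back is as stated.

By Lemma 2.1, $F_\lambda^{-1}$ is jointly Lipschitz in the point and in $\lambda$, so it extends to $\lambda=0$. Given a target point, let $X(\lambda')$ be obtained by applying $F_{c\lambda'}^{-1}$ to both pairs. The map $\lambda'\mapsto\lambda(X(\lambda'))$ is a contraction of $[0,\infty)$. Its fixed point is a Lipschitz function of the target point. Where it is positive, it gives the unique preimage. Its zero set is compact and lies in $\{t=0\}$. Finally, $\int_{\{\lambda<r\}}|z|^{-2\alpha}dX\lesssim r^{2k-2\alpha}\le r^2$. □

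## 3 A weight with traps

### 3.1 The weight

Fix $p>2$ and set
$$\kappa=p-2,\quad \Lambda=96+\frac{16}\kappa,\quad \sigma=\frac1{\kappa\Lambda},\quad \Lambda_0=1+\Lambda+\frac\Lambda{2\sigma},\quad \varepsilon=\frac1{10\Lambda_0}.$$
Let $\alpha$ be a large integer depending only on $p$. Put $\mu=3\alpha/2$ and $K=\mu+2$, and let $k$ be the least integer with
$$N:=\frac{2k-1-2\alpha}{\alpha}\ge\frac\kappa2+\frac14 .$$
We then choose, in this order, any sufficiently large integer $l$, a large $P_0$, and a small $\theta_0$.

For $s>0$ and $X=(t,z,y)$, write $\zeta=|z|$, $\theta=|X|/s$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. We work in the cone $\mathcal C=\{0<\theta\le\theta_0\}$. The words *homogeneous* and *dilate* refer to multiplication of $(s,X)$ by powers of $2$.

Let $\operatorname{smax}$ be a smooth, convex, non-decreasing function of two variables, positively homogeneous of degree one, which equals their maximum unless their ratio lies in $[1/2,2]$. Put
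$$\xi=\operatorname{smax}\big(\zeta,\;s^{-1/4}|(t,y)|^{5/4}\big),\qquad b=s^{-1}(\xi/s)^\alpha .$$
Then $\theta^{5/4}\lesssim\xi/s\approx\lambda(X/s)\lesssim\theta$.

**Definition 3.1** (Trap)**.** Let $P=P_0\langle y\rangle$, $T=\log P$ and $\delta=P^{-1-\Lambda}$. Define coordinates $(\ell,v)$, with $0<v<\pi/2$, by
$$t-1+i\zeta=\delta\sinh(\ell+iv).$$
Fix a smooth non-decreasing $\psi$ with $\psi(r)=r$ for $r\le1/2$ and $\psi(r)=1$ for $r\ge1$. Put
$$D_0=\psi\big(\ell+(\Lambda+\tfrac12)T\big),\quad D_1=\psi(-\sin6v),\quad D_2=\psi(32T-\ell),\quad D_3=\psi(2-2|y|s^{-\varepsilon}).$$
The *trap* is $\Omega=\mathcal C\cap\{\pi/6<v<\pi/3,\ D_0,D_2,D_3>0\}$. On it we set
$$G=P^{-1-\Lambda/2}e^{-\ell/2}D_0D_1D_2D_3^\sigma,\qquad \nu=\frac1\zeta\Big(\frac1{D_0}+\frac1{D_1}+\frac1{D_2}\Big)+\frac1{\langle y\rangle D_3}.$$

In the $(t,\zeta)$-plane the trap is V-shaped, with its neck at $\ell=0$. On $\Omega$ we have $|t-1|\lesssim\zeta$, $G\le P^{-3/4}$, and
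$$\zeta\approx\delta e^{|\ell|}\lesssim P^{-1/2},\qquad G/\zeta\lesssim P^{\Lambda/2}(\min_iD_i)^\sigma,\qquad \nu\lesssim P^{\Lambda_0}(\zeta/G)^{1/\sigma}. \tag{3.2}$$
Also $s\ge1/(2\theta_0)$ and $P^{\Lambda_0}\le C(P_0)s^{1/10}$ there. Hence $\xi=\zeta$ on $\Omega$ when $\theta_0$ is small. The dilates of $\Omega$ are disjoint and locally finite in $\mathcal C$.

**Definition 3.3** (Weight)**.** Outside the dilates of $\Omega$, put $m=\zeta^{2k-1}\xi^{(\kappa-2)\alpha}$ and $\hat b=0$. On $\Omega$, put
$$m=m_0+m_++m_-,\qquad m_0=\zeta^{(N+\kappa)\alpha},\qquad m_\pm=(\delta e^{\pm\ell})^{N\alpha}G^{\kappa\alpha},\qquad \hat b=s^{-1}(G/s)^\alpha .$$
Extend $m,\hat b,\nu$ to the dilates homogeneously, with degrees $(N+\kappa)\alpha,-1,-1$. Let $w=s^K\zeta^{1-2k}m$.

The function $w$ is positive and $C^3$ on $\mathcal C$. With $K'=\mu+(\kappa-2)(\alpha+1)$, we have
$$w\approx s^{K'+2}\,b^{-2}(b+\hat b)^\kappa,\qquad b+\hat b\lesssim\theta^\alpha/s. \tag{3.4}$$
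Eventually $b+\hat b$ will be the size of $du$, and $s^2b^{-2}$ will be a volume density.

On functions of $(s,t,\zeta,y)$, the operator $w^{-1}\operatorname{div}(w\nabla\,\cdot)$ acts as
$$\mathcal L_0f=\Delta f+\nabla\log m\cdot\nabla f+Ks^{-1}\partial_sf .$$
In this formula and in the computations of this section, $\nabla$ and $\Delta$ are the flat operators in $(s,t,\zeta,y)$.

### 3.2 Differential inequalities

Write $m_i=e^{\alpha U_i}$ for $i\in\{0,+,-\}$.

**Lemma 3.5.** *The following hold on $\Omega$, with constants depending only on $p$.*

1. *The functions $\log G$, $\log\nu$ and $U_i$ have gradients $O(\nu)$ and Laplacians $O(\nu^2)$.*
2. *Where $D_0=1$, we have $\nabla\log G\cdot\nabla(\log G+U_\pm)\gtrsim\nu^2$ and $|\nabla U_-|\gtrsim\nu$.*
3. *For a suitable $C_1$, let $\mathcal K=\Omega\cap\{\ell\ge32T-1,\ \zeta\nu\le C_1\}$. Then $|\nabla U_+|\gtrsim\nu$ on $\{D_0=1\}\setminus\mathcal K$.*

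*Proof.* The coordinates $(\ell,v)$ are conformal in the $(t,\zeta)$-plane, with factor $\delta|\cosh(\ell+iv)|\approx\zeta$. Moreover $\partial(\ell+iv)/\partial\log\delta=-\tanh(\ell+iv)$. So each derivative of $\ell$ or $v$ costs a factor $\zeta^{-1}$ in the variables $t,\zeta$, and a factor $\langle y\rangle^{-1}$ in $|y|$. The term $(l-1)|y|^{-1}\partial_{|y|}$ of the Laplacian contributes $O(l\nu)$, which is harmless because $\nu\gtrsim P_0^{1/2}$. This proves (1).

Where $D_0=1$, put $e=-\partial_\ell\log D_2\ge0$ and $e'=\partial_v\log D_1$. The $(\ell,v)$-gradients of $\log G$ and $U_\pm$ are
$$\big(-\tfrac12-e,\;e'\big)\quad\text{and}\quad\big(\pm N-\tfrac\kappa2-\kappa e,\;\kappa e'\big),\qquad\text{where }\tfrac14\le N-\tfrac\kappa2\le\tfrac38 .$$
Their $(s,y)$-gradients are $\sigma\nabla\log D_3$ and $\kappa\sigma\nabla\log D_3$, up to errors $O(\zeta\nu)=O(P_0^{-1/2}\nu)$. Now (2) and (3) follow, because $\nu\approx\zeta^{-1}(1+e+|e'|)+|\nabla\log D_3|$ and $e=0$ for $\ell\le32T-1$. □

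From here through Step 3 below, constants may depend on $p,\alpha,l$, but not on $P_0$ or $\theta_0$. On $\Omega$ put
$$Q=\zeta^{-2}+\nu^2(m_++m_-)/m .$$

**Lemma 3.6.** *On $\Omega$ we have $|\nabla\log m|^2\lesssim Q\lesssim P^{2\Lambda_0}$ and $|\mathcal L_0m^{-1/2}|\lesssim Qm^{-1/2}$. On $\Omega\setminus\mathcal K$,*
$$\mathcal L_0m^{-1/2}\le-cQm^{-1/2}.$$

*Proof.* The upper bounds follow from Lemma 3.5(1), (3.2) and $m_\pm/m\lesssim\min\{1,(G/\zeta)^{\kappa\alpha}\}$. Next,
$$\mathcal L_0m^{-1/2}=-m^{-1}\Delta\sqrt m+O(Q^{1/2}m^{-1/2}),\qquad \sqrt m\,\Delta\sqrt m\ge\sum_i\sqrt{m_i}\,\Delta\sqrt{m_i},$$
the second relation by convexity of the Euclidean norm. The term with $i=0$ is $\gtrsim\zeta^{-2}m_0$. On $\{D_0=1\}\setminus\mathcal K$, Lemma 3.5 gives, for large $\alpha$,
$$\sqrt{m_\pm}\,\Delta\sqrt{m_\pm}=m_\pm\Big(\frac{\alpha^2}4|\nabla U_\pm|^2+\frac\alpha2\Delta U_\pm\Big)\ge\nu^2m_\pm .$$
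Where $D_0<1$, we have $G/\zeta\lesssim P^{-1/4}(\min D_i)^\sigma$. Hence $\nu^2m_\pm\lesssim P^{-\kappa\alpha/4}\zeta^{-2}m_0$, and the terms with $i=\pm$ are negligible. In both cases $\Delta\sqrt m\gtrsim Q\sqrt m$. The error term is absorbed because $Q\gtrsim P_0$. □

### 3.3 A barrier

**Proposition 3.7.** *There is a symmetric $C^3$ matrix field $B\approx wI$ on $\mathcal C$, homogeneous of the same degree as $w$, such that $\mathcal L=w^{-1}\operatorname{div}(B\nabla\,\cdot)$ has the following properties.*

1. *There is a continuous $h$, homogeneous of degree $0$, with $0<h\le2\theta^\mu$. Near $\{\zeta=0\}$ it equals $\theta^\mu(2-\sqrt{\zeta/|X|})$. At every other point it is touched from above by a $C^2$ function $H_*$ with $\mathcal LH_*\le-c(b+\hat b)^2$ at that point.*
2. *There is $C_*\ge3$ such that $A=\hat b/\nu$ satisfies $\mathcal LA\approx\nu^2A$ on $\{\hat b\ge C_*b\}$.*
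3. *We have $|\nabla B|\lesssim w/(s\theta^2)$. On $\{\hat b\ge b\}$ we have $|X|^{-1}\le\nu\lesssim1/(s\theta^2)$, and there the derivatives of order $j\ge1$ of $\log b,\log\hat b,\log\nu,\log w$ and $B/w$ are $O(\nu^j)$.*

*Proof.* Call $f>0$ *slow* if $|\nabla^jf|\lesssim f|X|^{-j}$ for $j=1,2$. Outside the traps put $Q=\zeta^{-2}$. If $f$ is slow, $F>0$ and $|\nabla F|\lesssim Q^{1/2}F$, then
$$\mathcal L_0(fF)=f\,\mathcal L_0F+O\big(fFQ^{1/2}/|X|\big). \tag{3.8}$$

*Step 1: the outer function.* Let $\tilde\zeta=m^{1/((N+\kappa)\alpha)}$ on the traps and $\tilde\zeta=\zeta$ elsewhere. Then $\zeta\le\tilde\zeta\le|X|$. Put
$$H=\theta^\mu\Big(2-\sqrt{\tilde\zeta/|X|}\Big).$$
On $\Omega\setminus\mathcal K$, the function $\tilde\zeta^{1/2}$ is a negative power of $m^{-1/2}$, so Lemma 3.6 gives $\mathcal L_0\tilde\zeta^{1/2}\gtrsim Q\tilde\zeta^{1/2}$. The same inequality holds outside the traps, where $0\le\zeta\partial_\zeta\xi\le\xi$ implies $\partial_\zeta\log m\ge N\alpha/\zeta$. By (3.8),
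$$\mathcal L_0H\le\theta^\mu\Big(CQ^{1/2}/|X|-cQ\sqrt{\zeta/|X|}\Big).$$
Since $Q\ge\zeta^{-2}$, there is $\varepsilon_0\in(0,1/4)$ such that
$$\mathcal L_0H\le-\theta^\mu|X|^{-2} \tag{3.9}$$
on $\{0<\zeta\le\varepsilon_0|X|\}$, except on the dilates of $\mathcal K$. For large $P_0$ all traps lie in $\{\zeta<\varepsilon_0|X|/2\}$. In the sector $\mathcal S=\{\zeta\ge\varepsilon_0|X|\}$ we only have $\mathcal L_0H\lesssim\theta^\mu|X|^{-2}$.

*Step 2: the inner function.* Let $\Omega^+=\Omega\cap\{\ell>0\}$ and
$$\tau=P^{31-\Lambda},\qquad m_*=\tau^{N\alpha}P^{-(17+\Lambda/2)\kappa\alpha},\qquad R=(m_*/m)^{1/2}.$$
On $\Omega^+$ we have $\zeta\lesssim\tau$. By the choice of $\Lambda$,
$$m_0\lesssim m_*P^{-8\alpha},\qquad m_-\le m_+=m_*\,e^{-(N-\kappa/2)\alpha(32T-\ell)}(D_1D_2D_3^\sigma)^{\kappa\alpha}.$$
Thus $R\gtrsim1$ on $\Omega^+$, and $R\gtrsim P^{4\alpha}$ on its boundary $\partial\Omega^+$ in $\mathcal C$. On $\mathcal K$ we have $D_1,D_2\gtrsim1$ and $D_3\gtrsim P^{-\Lambda}$, so $R\lesssim P^{\alpha/2}$. Also $Q\approx\tau^{-2}$ on $\mathcal K$. Define
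$$H_0=s^{-\mu}\Big(\tfrac12+P^{-\alpha}+C_2P^{-\alpha}\tau^2\langle y\rangle^{-2}R\Big).$$
For any fixed $C_2\ge1$ and large $P_0$,
$$H_0<H\ \text{ on }\mathcal K,\qquad H_0>H\ \text{ on }\partial\Omega^+ . \tag{3.10}$$
Indeed, $1\le s^\mu H\lesssim\langle y\rangle^{3\alpha/2}$ on $\Omega^+$, while $s^\mu H_0<1$ on $\mathcal K$ and $s^\mu H_0\gtrsim P^{2\alpha}$ on $\partial\Omega^+$.

We now estimate $\mathcal L_0H_0$. Since $\partial_sm\ge0$ on $\Omega$ and $K=\mu+2$, we have $\mathcal L_0s^{-\mu}\le-s^{-\mu-2}$. By (3.8) and Lemma 3.6, the contribution of the third term to $s^\mu\mathcal L_0H_0$ outside $\mathcal K$ is at most
$$-cC_2P^{-\alpha}\langle y\rangle^{-2}\tau^2QR .$$

Suppose that $|y|\le s^\varepsilon/4$. Then $D_3=1$ and $|\nabla_y\log m|\lesssim\langle y\rangle^{-1}\zeta Q^{1/2}$. Since $1\le\zeta Q^{1/2}\lesssim\tau^2Q$, we get
$$|\mathcal L_0P^{-\alpha}|\lesssim P^{-\alpha}\langle y\rangle^{-2}\tau^2Q.$$
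We fix $C_2$ so large that the third term absorbs this outside $\mathcal K$. On this part of $\mathcal K$ we have $R\approx1$.

If $|y|>s^\varepsilon/4$, we use only $|\mathcal L_0P^{-\alpha}|\lesssim P^{-\alpha}Q^{1/2}\lesssim P^{-\alpha/2}$. Altogether, on $\Omega^+$,
$$s^\mu\mathcal L_0H_0\le-\frac1{2s^2}+\begin{cases}CP^{-\alpha}\langle y\rangle^{-2}\mathbf 1_{\mathcal K},&|y|\le s^\varepsilon/4,\\[2pt] CP^{-\alpha/2},&|y|>s^\varepsilon/4.\end{cases} \tag{3.11}$$

*Step 3: extra conductivity along $\mathcal K$.* Use the coordinates $(s,\ell',v,y)$ with $\ell'=\ell-32T$, and let $\nabla'$ be the $y$-gradient in these coordinates. Let $\beta_1(\ell',v)\ge0$ be smooth with compact support in $\{\ell'<0,\ \pi/6<v<\pi/3\}$. We require $\beta_1=1$ on $\mathcal K$ and near $(-1,\pi/4)$. Let $\beta_2\ge0$ be a smooth function of $|y|s^{-\varepsilon}$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.

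The Dirichlet form
$$\int\beta_1\beta_2\,s^Km_*\tau^2\,|\nabla'f|^2\,ds\,d\ell'\,dv\,dy$$
corresponds to a matrix field $0\le B_1\lesssim wI$ and to the operator
$$\mathcal L_1f=(m\mathcal J)^{-1}\operatorname{div}'(\beta_1\beta_2m_*\tau^2\nabla'f).$$
Here $\mathcal J\approx\tau^2$ is the Jacobian. On the support of $B_1$ we have $R\approx1$, $|\nabla'^jR|\lesssim\langle y\rangle^{-j}$ and $H_0<H$.

Write $m_*\tau^2=P^{-e}$, where $e>0$ does not depend on $l$, and take $l\ge e+\alpha+3$. Then
$$\operatorname{div}'(P^{-e}\nabla'P^{-\alpha})=-\alpha P^{-e-\alpha}\langle y\rangle^{-2}\Big(l-(e+\alpha+2)\frac{|y|^2}{\langle y\rangle^2}\Big)\le-\alpha P^{-e-\alpha}\langle y\rangle^{-2}.$$
The contribution of the third term of $H_0$ is smaller by a factor $O(\tau^2)$. Therefore
$$s^\mu\mathcal L_1H_0\le\begin{cases}-c\beta_1P^{-\alpha}\langle y\rangle^{-2},&|y|\le s^\varepsilon/4,\\[2pt] CP^{-\alpha},&|y|>s^\varepsilon/4.\end{cases} \tag{3.12}$$
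We now fix $P_0$.

*Step 4: extra conductivity from $\mathcal S$ to the traps.* On any compact subset of the half-space $\{(t,\zeta,y):\zeta>0\}$, the functions $m$, $s^\mu H$ and $s^\mu H_0$ do not depend on $s$ once $\theta_0$ is small. Given $X_0\in\mathcal S$, we construct a path in this half-space. It starts at the point $X_*$ with $(\ell',v,y)=(-1,\pi/4,0)$ and has four parts.

- Decrease $v$ to $\pi/12$, keeping $\ell$ and $y$ fixed. Here $|X|$ increases and $m$ decreases, so both $H$ and $H_0$ increase.
- Increase $t$, keeping $\zeta$ and $y$ fixed, until $|X|=5/4$.
- Keeping $y=0$, increase $|X|$ to $3/2$, while $\sqrt{\zeta/|X|}$ grows to $1/2$ as an affine function of $\log|X|$. Here $H$ increases because $\mu$ is large.
- Inside $\mathcal S$, turn to the direction of $X_0$, slowly compared with the growth of $\log|X|$. Then go radially outwards, slightly beyond a dilate of $X_0$.

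After rounding corners, we have an embedded arc along which $|X|$ and $H$ have positive derivative. It meets no trap except in its first part, where $H_0$ also has positive derivative.

Take flow box coordinates near the arc, with coordinate field $Y$ pointing towards $X_*$. Choose a smooth $\rho\ge0$ with compact support in the box and positive at the dilate of $X_0$. We can arrange that $Y\rho\ge C\rho$, with $C$ as large as we wish, except in a small neighbourhood of $X_*$. Since
$$\operatorname{div}\big(\rho\,(YH)Y\big)=(Y\rho)(YH)+O(\rho s^{-\mu}),$$
this expression is at most $-\rho s^{-\mu}$ away from that neighbourhood. The same is true for $H_0$ on $\Omega^+$.

The sector $\mathcal S$, viewed in the half-space, is compact modulo dilations. Take large multiples of finitely many of the fields $s^K\zeta^{1-2k}\rho\,Y\otimes Y$, and add all their dilates with the homogeneity of $w$. We obtain a field $0\le B_2\lesssim wI$. Its operator $\mathcal L_2$ satisfies $(\mathcal L_0+\mathcal L_2)H\le-\theta^\mu|X|^{-2}$ on $\mathcal S$. Moreover $\mathcal L_2H\le0$ and $\mathcal L_2H_0\le0$, except near the dilates of $X_*$. Near $X_*$ we have $\beta_1=1$, $H_0<H$ and $\mathcal L_2H_0\lesssim s^{-\mu}$.

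*Step 5: conclusion.* Extend $B_1$ and $H_0$ to the dilates homogeneously, and put $B=wI+C_3B_1+B_2$. If $|y|>s^\varepsilon/4$, then $P^{-\alpha/2}\lesssim s^{-3}$. Thus, for $C_3$ large and then $\theta_0$ small, (3.11) and (3.12) give
$$\mathcal LH_0\le-\tfrac14s^{-\mu-2}\quad\text{on }\Omega^+ .$$
On $\Omega^+$ we also have $(b+\hat b)^2\lesssim s^{-2\alpha-2}$.

Let $h=\min\{H,H_0\}$ on the dilates of $\Omega^+$, and $h=H$ elsewhere. It is continuous by (3.10). Where $H_0\le H$, take $H_*=H_0$. All remaining points lie outside the dilates of $\mathcal K$, of $\operatorname{supp}B_1$ and of the neighbourhood of $X_*$. There (3.9), Step 4 and (3.4) give $\mathcal LH\le-\theta^\mu|X|^{-2}\le-c(b+\hat b)^2$. This proves (1).

For (2), note that $\hat b/b=(G/\zeta)^\alpha$ on $\Omega$. If $\hat b\ge C_*b$ with $C_*$ large, then $D_0=1$, the ratio $m_0/m$ is small, and $|y|$ is large by (3.2). Hence $B_2=0$ there, and $C_3\mathcal L_1A=O(A)$ is negligible compared with $\nu^2A\gtrsim PA$. Since $\log A=\alpha\log G-\log\nu-(1+\alpha)\log s$, Lemma 3.5 gives
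$$\frac{\mathcal L_0A}{A}=\alpha^2\sum_i\frac{m_i}m\,\nabla\log G\cdot\nabla(\log G+U_i)+O(\alpha\nu^2)\approx\alpha^2\nu^2 .$$
The constants in this line depend only on $p$, so it is valid for large $\alpha$.

Finally, (3) follows from the definitions, (3.2) and Lemma 3.6. On $\Omega$ we use $P^{\Lambda_0}\lesssim s^{1/10}\lesssim1/(s\theta^2)$, and elsewhere $\xi\gtrsim s\theta^{5/4}$. □

## 4 A linear equation

### 4.1 Harmonic phases

On $\mathcal C\times\mathbb T^2_\vartheta\times\mathbb T^2_\varphi$ consider the metric
$$\gamma=ds^2+|dX|^2+s^2|d\vartheta|^2+b^{-2}|d\varphi|^2 .$$
Let $M$ be a symmetric $2\times2$ matrix field and $\eta=(\eta_i^a)$ a real matrix field, both independent of $\varphi$. Put
$$V_i=\partial_{\vartheta_i}+\sum_a\eta_i^a\partial_{\varphi_a},\qquad \mathbf Lf=\mathcal Lf+\sum_{i,j}V_i(M^{ij}V_jf)+b^2\Delta_\varphi f .$$
This operator is symmetric for the measure $w\,ds\,dX\,d\vartheta\,d\varphi$, and it agrees with $\mathcal L$ on functions of $(s,X)$. Its principal part is comparable with $\gamma^{-1}$ if $M\approx s^{-2}I$ and $|\eta|\lesssim sb$.

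**Proposition 4.1.** *Let $0<\theta_1<\theta_0/4$. There are smooth homogeneous $M\approx s^{-2}I$, $\eta$ and $\chi=(\chi^1,\chi^2)$, independent of $\varphi$, such that $\Phi^a=\varphi_a+\chi^a$ satisfies $\mathbf L\Phi^a=0$. They have the following properties.*

1. *$\chi=0$ and $\eta=0$ for $\theta\ge\theta_1$. Everywhere, $|\chi|\lesssim\theta^\alpha$ and $|\eta|\le C(\theta_1)sb$.*
2. *$|\mathbf Le^{i\Phi^a}|\le C(b+\hat b)^2$, with $C$ independent of $\theta_1$.*
3. *$|d\Phi|_\gamma\approx b+\hat b$ for $\theta\le\theta_1/2$.*
4. *The $\gamma$-gradients of $s^2M$ and $\eta/(sb)$ are $O(1/(s\theta^2))$.*

*Proof.* We regard $\chi$ as complex valued, and $\eta$ as a complex vector. Let $J$ be a large integer. Put $n_j=2^{Jj}$ and $e_j=\exp(in_j\vartheta_j)$, where the index of $\vartheta$ is read modulo $2$. On the part of $\{\hat b\ge b\}$ where $n_j\le s\nu\le n_{j+1}$, define
$$\chi_0=A(a_1e_j+a_2e_{j+1}),\qquad \mathbf a=(a_1,a_2)=(\cos\omega,\sin\omega),\qquad \omega=\omega_0\big(J^{-1}\log_2(s\nu)-j\big).$$
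Here $\omega_0$ is smooth, equal to $0$ near $0$ and to $\pi/2$ near $1$. These definitions fit together smoothly. By Proposition 3.7(3),
$$\mathcal L(A\mathbf a)=(\mathcal LA)\mathbf a+A\mathbf r,\qquad|\mathbf r|\lesssim\nu^2/J .$$
Thus $\mathcal L(A\mathbf a)=AS\mathbf a$ for the symmetric matrix
$$S=\frac{\mathcal LA}{A}I+\mathbf r\otimes\mathbf a+\mathbf a\otimes\mathbf r-(\mathbf r\cdot\mathbf a)\,\mathbf a\otimes\mathbf a .$$

We use the following form of the Pliś–Miller device. In angles $(\vartheta',\vartheta'')$, the matrix
$$M_0=\cos(\vartheta''-\vartheta')\begin{pmatrix}1&2\\2&1\end{pmatrix}$$
satisfies, by direct differentiation,
$$\operatorname{div}(M_0\nabla e^{i\vartheta'})=-e^{i\vartheta''},\qquad \operatorname{div}(M_0\nabla e^{i\vartheta''})=-e^{i\vartheta'} .$$
On $\{\hat b\ge C_*b\}$, let $M$ be the tensor whose matrix in the angles $(\vartheta',\vartheta'')=(n_j\vartheta_j,n_{j+1}\vartheta_{j+1})$ is $\operatorname{diag}(S_{11},S_{22})+S_{12}M_0$. Then
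$$\mathcal L\chi_0+\operatorname{div}_\vartheta(M\nabla_\vartheta\chi_0)=0 .$$
By Proposition 3.7(2), we can fix $J$ so large that $M\approx s^{-2}I$ in the original angles.

Near $s\nu=n_j$ only the mode $e_j$ is present and $M$ is diagonal. The entry belonging to the other angle then has no effect on the equation, and we interpolate it smoothly across $s\nu=n_j$. By a convex combination on $\{C_*b\le\hat b\le2C_*b\}$, we join $M$ to $s^{-2}I$, which we use everywhere else.

Multiply $\chi_0$ by two smooth cut-offs. The first depends on $\hat b/b$, vanishes below $2$ and equals $1$ above $3$. The second depends on $\theta/\theta_1$, equals $1$ below $1/2$ and vanishes above $1$. Call the result $\chi$.

At each $(s,X)$, the error $\mathcal R=\mathcal L\chi+\operatorname{div}_\vartheta(M\nabla_\vartheta\chi)$ is a combination of $e_j$ and $e_{j+1}$ with coefficients $O(\nu\hat b)$, uniformly in $\theta_1$. Put
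$$\eta=-M^{-1}\nabla_\vartheta\Delta_\vartheta^{-1}\mathcal R .$$
Then $|\eta|\lesssim s\hat b$, and $\mathbf L(\Phi^1+i\Phi^2)=\mathcal R+\operatorname{div}_\vartheta(M\eta)=0$. The error vanishes unless $\hat b\le2C_*b$ or $\theta\ge\theta_1/2$, and in both cases $\hat b\le C(\theta_1)b$. This gives (1).

Statement (2) follows from the chain rule, because $|d\chi|_\gamma\lesssim\hat b$ and $|\eta|\lesssim s\hat b$. The two modes depend on different angles, so $|\nabla_\vartheta\chi_0|\approx s\nu A=s\hat b$ at every point. This gives (3). Statement (4) follows from Proposition 3.7(3). □

### 4.2 A solution without critical points

Let $n=d+5=2k+l+6$, and write $x=(x_1,x_2,x')\in\mathbb C^2\times\mathbb R^{n-4}$. The quotient of $S^{n-1}\cap\{x_1x_2\ne0\}$ by the rotations of $x_1$ and $x_2$ has dimension $d+2$. So it contains an open copy of $\mathbb T^2_\vartheta\times\mathbb R^d$.

The cone over the corresponding subset of $S^{n-1}$ has coordinates $(s,X,\vartheta,\varphi)$, where $s=|x|$, $X/s\in\mathbb R^d$ and $\varphi_a=\arg x_a$. Let $\Sigma$ be the closure of $\{X=0\}$. Extend $\gamma$ to a continuous metric on $\mathbb R^n\setminus\Sigma$ which is comparable with the Euclidean metric outside $\{\theta\le\theta_0\}$.

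**Proposition 4.2.** *On $\mathbb R^n\setminus\Sigma$ there are a symmetric tensor field $\mathbf A$ and a $C^2$ map $u=(u^1,u^2)$ into $\mathbb C^2$ such that*
$$\operatorname{div}_\gamma(\mathbf A\,du)=0,\qquad \mathbf A\approx s^{K'}|du|_\gamma^{p-2}\gamma^{-1},\qquad 0<|du|_\gamma\lesssim1/s .$$
*Moreover $|u^a|\le1$, and $u^a-e^{i\varphi_a}\to0$ as $\theta\to0$.*

*Proof.* Write $\mathbf Lu=0$ as $\operatorname{div}_\gamma(\mathbf A\,du)=0$. By (3.4), $\mathbf A\approx s^{K'}(b+\hat b)^\kappa\gamma^{-1}$. With a cut-off on $\theta_0/2\le\theta\le\theta_0$, join its Dirichlet form to the Euclidean form $\int s^{K'-\kappa}|Du|^2dx$, which we use on the rest of $\mathbb R^n$. The resulting equation is invariant under dilations and under the rotations of $x_1$ and $x_2$.

Solve the Dirichlet problem on $\{2^{-j}<s<2^j\}\setminus\{\theta\le2^{-j}\}$. As boundary data take $e^{i\Phi^a}$ times a cut-off in $\theta$, which equals $1$ for $\theta\le\theta_0/2$ and $0$ outside $\{\theta<\theta_0\}$. By uniqueness and the maximum principle, the solution has the form $u^a=f^ae^{i\varphi_a}$, with $f^a$ independent of $\varphi$ and $|f^a|\le1$.

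We claim that
$$|u^a-e^{i\Phi^a}|\le C_4h\quad\text{for }\theta\le\theta_0/2, \tag{4.3}$$
with $C_4$ independent of $j$ and $\theta_1$. Choose $C_4$ so that $C_4h\ge2$ on $\{\theta=\theta_0/2\}$. If (4.3) fails, then $\operatorname{Re}\big(c(u^a-e^{i\Phi^a})\big)-C_4h$ has a positive interior maximum for some $|c|=1$. It cannot lie on $\{\zeta=0\}$, because $-h$ increases like $\sqrt\zeta$ off that set. At any other point we may replace $h$ by $H_*$. For large $C_4$, Propositions 3.7(1) and 4.1(2) then make $\mathbf L$ of the function positive at a maximum, which is impossible.

Now fix $\theta_1$ so that $C_4h\le1/2$ for $\theta\le2\theta_1$. Outside $\{\theta<\theta_1\}$ we have $\eta=0$, so the equation there is also invariant under $x_1\mapsto\bar x_1$. Hence $(\operatorname{Re}f^1)\cos\varphi_1$ is a solution there. It vanishes on $\{\operatorname{Re}x_1=0\}$, and by the maximum principle it is non-negative where $\operatorname{Re}x_1>0$.

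Let $j\to\infty$ along a subsequence. Interior estimates give a solution $u$ on $\mathbb R^n\setminus\Sigma$ with all these properties. It remains to estimate $du$.

Near $\Sigma$, rescale the balls of $\gamma$-radius $cs\theta^2$ to unit size. By Propositions 3.7(3) and 4.1(4), the normalized coefficients are uniformly elliptic and uniformly Lipschitz. The interior gradient estimate [6, Theorem 8.32], together with (4.3) and Proposition 4.1(2), yields
$$|d(u^a-e^{i\Phi^a})|_\gamma\lesssim\theta^{\mu-2}/s .$$
On the other hand $b\gtrsim\theta^{5\alpha/4}/s$, and $\mu-2>5\alpha/4$. Thus Proposition 4.1(3) gives $|du|_\gamma\approx b+\hat b$ for $\theta\le\theta_2$, with some $\theta_2>0$.

Outside $\{\theta<\theta_2\}$ we need $|du|_\gamma\approx1/s$. The upper bound is the interior gradient estimate. For the lower bound, note that $|f^1|\ge1/2$ for $\theta\le2\theta_1$, and $\operatorname{Re}f^1\ge1/2$ for $\theta_1\le\theta\le2\theta_1$. Apply Harnack's inequality and Hopf's lemma to $(\operatorname{Re}f^1)\cos\varphi_1$. They give $\operatorname{Re}f^1\gtrsim|x_1|/s$ outside $\{\theta<2\theta_1\}$, uniformly on dyadic annuli. Therefore $|du|_\gamma\gtrsim|\partial_{\varphi_1}u^1|/|x_1|\gtrsim1/s$. □

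## 5 Discontinuous $p$-harmonic maps

**Theorem 5.1** (Failure of continuity and of the Liouville property)**.** *For every $p>2$ there is $n_0(p)$ with the following property. If $n\ge n_0(p)$, there are a uniformly elliptic measurable metric $g$ on $\mathbb R^n$ and a bounded weak solution $u\in W^{1,p}_{\mathrm{loc}}(\mathbb R^n,\mathbb R^4)$ of (1.2) such that:*

1. *$u$ is locally Lipschitz on $\mathbb R^n\setminus\{0\}$, with $0<|Du|\le C/|x|$ a.e.;*
2. *the image of every sphere $\{|x|=r\}$ contains the torus $S^1\times S^1\subset\mathbb C^2=\mathbb R^4$.*

*In particular, no representative of $u$ is continuous at the origin.*

*Proof.* Every large $n$ has the form $2k+l+6$ with an admissible $l$, and then $n>p$ and $a:=1+K'/(n-p)>0$. Put $\gamma'=s^{2(a-1)}\gamma$. The Dirichlet form of Proposition 4.2 is comparable, as a density, with
$$s^{K'}|du|_\gamma^{p-2}|df|_\gamma^2\,d\mathrm{vol}_\gamma=|du|_{\gamma'}^{p-2}|df|_{\gamma'}^2\,d\mathrm{vol}_{\gamma'} .$$

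Let the map $\Xi$ of Corollary 2.2 act on $S^{n-1}$ in the coordinates $(\varphi,X/s)$, and as the identity elsewhere. Define $\Psi(x)=|x|^a\,\Xi(x/|x|)$. Since $sb\approx\lambda(X/s)^\alpha$, the pull-back of the Euclidean metric by $\Psi$ is comparable with $\gamma'$.

Transport $u$ and the equation by $\Psi$, keeping the same names. On the open set $O=\Psi(\mathbb R^n\setminus\Sigma)$, which has full measure, we obtain
$$\operatorname{div}(Du\,\mathbf A)=0,\qquad \mathbf A=\mathbf A^T\approx|Du|^{p-2}I,\qquad 0<|Du|\lesssim1/|x| . \tag{5.2}$$

Corollary 2.2 provides cut-offs which vanish near $\mathbb R^n\setminus O$. Locally in $\mathbb R^n\setminus\{0\}$, their gradients are $O(1/r)$ and are supported on sets of measure $O(r^2)$. Both $u$ and $Du\,\mathbf A$ are locally bounded there. Letting $r\to0$, we see that $Du$ is the weak gradient of $u$ and that the equation holds on $\mathbb R^n\setminus\{0\}$. The origin is removable in the same way, because $|Du\,\mathbf A|\lesssim|x|^{1-p}$ and $p<n$.

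Put $\mathbf G=(Du\,\mathbf A:Du)^{-(p-2)/p}\mathbf A$. Then $\mathbf G\approx I$ and $\mathbf A=(Du\,\mathbf G:Du)^{(p-2)/2}\mathbf G$. So (5.2) is the system (1.2) for
$$g^{-1}=(\det\mathbf G)^{-1/(n-p)}\,\mathbf G .$$
Finally, (2) follows from the last assertion of Proposition 4.2, since $\Psi$ takes spheres into spheres and the image of a sphere under $u$ is compact. □

In the corollaries, $p$, $n$ and $u$ are as in Theorem 5.1, and $\mathbf A_0=|Du|^{2-p}\mathbf A\approx I$.

**Corollary 5.2** (Korevaar–Schoen energy)**.** *For some uniformly elliptic measurable metric $g$, the map $u$ is a local minimizer of the $p$-energy of [12],*
$$\int\Big(\int_{|e|_g=1}|dv(e)|^p\,de\Big)\,d\mathrm{vol}_g ,$$
*where $de$ is the normalized measure on the unit sphere of $g$.*

*Proof.* For a $4\times n$ matrix $Z\ne0$, let $M(Z)=|Z|^{2-p}\int_{S^{n-1}}|Ze|^{p-2}e\otimes e\,de$. These matrices lie in a compact convex set of positive definite matrices. If $g^{-1}=LL^T$, the Euler–Lagrange equation at $u$ has the coefficient matrix
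$$|\det L|^{-1}\,|Du\,L|^{p-2}\,L\,M(Du\,L)\,L^T .$$
By Brouwer's theorem and measurable selection, we can solve $S=M(Du\,\mathbf A_0^{1/2}S^{-1/2})$. For $L=c\,\mathbf A_0^{1/2}S^{-1/2}$, the coefficient matrix is $c^{p-n}\mathbf A$ times a scalar comparable with $1$. Choose $c(x)\approx1$ so that it equals $\mathbf A$. Convexity of the energy completes the proof. □

**Corollary 5.3** (Cheeger type energy)**.** *There are a distance $d$ on $\mathbb R^n$, bi-Lipschitz equivalent to the Euclidean one, and a measure $\mathfrak m\approx dx$, with the following property. The map $u$ is the unique minimizer of the Cheeger type $p$-energy on the unit ball with its boundary values. Hence the resolvent flow of [13, Theorem 5.22] with these boundary values converges to the discontinuous map $u$.*

*Proof.* On $O$ use the charts given by $\Psi$, in which $u$ is $C^1$ and $\gamma'$ is continuous, and measure lengths with $\gamma'$. Every quadratic form has an orthonormal basis in which its diagonal is constant. Therefore we can write
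$$\mathbf A=\frac\rho n\,|du|^{p-2}\sum_{i=1}^ne_i\otimes e_i,\qquad |du(e_i)|=|du|,\quad |e_i|\le C,\quad \rho\approx1 .$$
Put $\mathfrak m=\rho\,dx$ and $\|e\|=\max\{|du(e)|/|du|,\ |e|/C\}$. Let $d(x,\bar x)$ be the supremum of $f(x)-f(\bar x)$ over Lipschitz functions on $\mathbb R^n$ whose differential has dual norm at most one a.e.

The distance $d$ is bi-Lipschitz equivalent to the Euclidean distance. Locally on $O$ it is the distance of the continuous Finsler norm $\|\cdot\|$. So the minimal upper gradient of a Sobolev map $v$ is $g_v=\max_{\|e\|\le1}|dv(e)|$ a.e. (see [8] for the equivalence of the definitions of Sobolev spaces).

Since $\|e_i\|=1$, we have $g_v^p\ge\frac1n\sum_i|dv(e_i)|^p$, with equality for $v=u$. The $\mathfrak m$-integral of the right side is strictly convex in $dv$, and $u$ is a critical point of it by (5.2). This proves minimality and uniqueness. By [13, Theorem 5.22(3)], under a Poincaré inequality for functions with zero boundary values the resolvent flow converges to a minimizer, which must be $u$. □

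**Corollary 5.4** (Scalar coefficients)**.** *There is $C$ such that the weak solutions $v:B_1\to\mathbb R^4$ of*
$$\operatorname{div}\big(a(x)|Dv|^{p-2}Dv\big)=0,\qquad C^{-1}\le a\le C,\quad|v|\le\sqrt2,$$
*with $a$ measurable, have no common modulus of continuity at the origin.*

*Proof.* It suffices to show that $u$ is an $L^p$-limit of such solutions. We use the product coefficients of Marino–Spagnolo [15].

Approximate $Du$ in $L^p$ by a field $Z\ne0$, and $\mathbf A_0$ in measure by a symmetric field $\mathbf A_1\approx I$, both constant on the cubes of a grid. Then $W=|Z|^{p-2}Z\mathbf A_1$ is close to $Du\,\mathbf A$ in $L^{p/(p-1)}$.

On each cube choose orthonormal coordinates in which $\mathbf A_1=c\operatorname{diag}(r_1,\dots,r_n)$ with $\max r_i=1$. Take periodic functions $a_i\approx1$ of one variable, with mean $1$ and harmonic mean $r_i$. Put
$$Z_j=Z\operatorname{diag}\big(r_i/a_i(jx_i)\big),\qquad W_j=c\,|Z|^{p-2}\prod_ia_i(jx_i)\,Z_j .$$
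On each cube, $Z_j$ is curl-free and $W_j$ is divergence-free. They converge weakly to $Z$ and $W$. Moreover $W_j=a^{(j)}|Z_j|^{p-2}Z_j$ with a scalar $a^{(j)}\approx1$.

Let $v_j$ solve the system with coefficient $a^{(j)}$ and boundary values $u$. Then $|v_j|\le\sqrt2$, since projection onto a ball does not increase the energy. Along a subsequence, $v_j\rightharpoonup v$ in $W^{1,p}$ and the fluxes converge weakly to some $W'$, with bounds independent of the approximation. Monotonicity and the div–curl lemma [17] give
$$\int|Dv-Z|^p\lesssim\int(W'-W):(Dv-Z).$$
Since $\int(W'-Du\,\mathbf A):(Dv-Du)=0$, the right side is as small as we wish. □

**Remark 5.5.** We have not optimized $n_0(p)$. The value given by the proof is large and tends to infinity as $p\downarrow2$. The construction uses $p>2$ throughout, and we make no claim for $1<p<2$ or for targets of dimension two or three.

## References

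[1] L. Behn, L. Diening, S. Nowak and T. Scharle, *The De Giorgi method for local and nonlocal systems*, arXiv:2404.04063.

[2] M. Bulíček and J. Frehse, *$C^\alpha$-regularity for a class of non-diagonal elliptic systems with $p$-growth*, Calc. Var. Partial Differential Equations **43** (2012), 441–462.

[3] E. De Giorgi, *Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari*, Mem. Accad. Sci. Torino (3) **3** (1957), 25–43.

[4] E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4) **1** (1968), 135–137.

[5] N. Filonov, *Second-order elliptic equation of divergence form having a compactly supported solution*, J. Math. Sci. **106** (2001), 3078–3086.

[6] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, second edition, Springer, 1983.

[7] C.-Y. Guo, *Harmonic mappings between singular metric spaces*, arXiv:1702.05086.

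[8] J. Heinonen, P. Koskela, N. Shanmugalingam and J. T. Tyson, *Sobolev spaces on metric measure spaces*, Cambridge University Press, 2015.

[9] M. W. Hirsch, *Differential topology*, Springer, 1976.

[10] J. Jost, *Generalized Dirichlet forms and harmonic maps*, Calc. Var. Partial Differential Equations **5** (1997), 1–19.

[11] J. Kinnunen and N. Shanmugalingam, *Regularity of quasi-minimizers on metric spaces*, Manuscripta Math. **105** (2001), 401–423.

[12] N. J. Korevaar and R. M. Schoen, *Sobolev spaces and harmonic maps for metric space targets*, Comm. Anal. Geom. **1** (1993), 561–659.

[13] K. Kuwae, *Resolvent flows for convex functionals and $p$-harmonic maps*, Anal. Geom. Metr. Spaces **3** (2015), 46–72.

[14] F.-H. Lin, *Analysis on singular spaces*, in: Collection of papers on geometry, analysis and mathematical physics, World Scientific, 1997, 114–126.

[15] A. Marino and S. Spagnolo, *Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$*, Ann. Scuola Norm. Sup. Pisa (3) **23** (1969), 657–673.

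[16] K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal. **54** (1974), 105–117.

[17] F. Murat, *Compacité par compensation*, Ann. Scuola Norm. Sup. Pisa (4) **5** (1978), 489–507.

[18] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. **80** (1958), 931–954.

[19] A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. **11** (1963), 95–100.

[20] M. Romney and V. Vellis, *Bi-Lipschitz embedding of the generalized Grushin plane in Euclidean spaces*, arXiv:1503.06588.

[21] K. Uhlenbeck, *Regularity for a class of non-linear elliptic systems*, Acta Math. **138** (1977), 219–240.

[22] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.

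[23] J.-M. Wu, *Bilipschitz embedding of Grushin plane in $\mathbb R^3$*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **14** (2015), 633–644.
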